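# Multiplier Windup in Augmented Lagrangian PINNs: Sharp Regularity Thresholds for Weight-Bounded Networks on a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian physics-informed neural networks (AL-PINNs) enforce boundary conditions through a multiplier. In the iteration analyzed by Son, Cho and Hwang, step $n$ nearly minimizes a continuous loss over networks of width $n$. We determine how far its convergence theory extends for the Helmholtz equation with small wave number on a $d$-dimensional cube, using tanh networks of fixed, sufficiently large depth. Let the boundary data have regularity $s$, measured by sine series on the faces, and let the multiplier step be less than twice the penalty. The loss averaged over the iterations tends to zero if $s>(d-1)/6$. The multipliers stay bounded if $s>(d-1)/3$ and the optimization and forcing errors are summable. Both thresholds are sharp when the weights obey a superpolynomial cap such as $n^{\log n}$, and we find the exact growth exponents below them. In this setting, for $d\ge17$ there is a classical solution for which every run is unbounded in $L^2$, although the plain penalty method converges. Without a cap, for every $s<(d-1)/14$ we construct data for which the loss and the multipliers are unbounded for every penalty and every positive step.

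## 1. Introduction

Physics-informed neural networks [2] approximate the solution of a differential equation by minimizing interior and boundary residuals. Son, Cho and Hwang [1] add a multiplier $\lambda_n$ that accumulates the boundary residual, and report large gains in accuracy.

Their analysis concerns quasi-minimizers over networks of growing width. It rests on a lemma asserting that $\lambda_n$ is bounded once the penalty $\beta$ is large. From this they derive convergence for three benchmarks, under additional bounds on the traces of the iterates. One benchmark is the planar Helmholtz equation with an $H^2$ solution. They expect similar results for other equations, and ask how large $\beta$ has to be.

We show that in general no $\beta$ is large enough. The obstruction is that $\lambda_n$ is proportional to $n$ times the error of the *average* of the earlier traces. Informally, an average of $n$ networks with $n^2$ parameters resolves $n^3$ boundary modes. For data of regularity $s$ this leaves an error $n^{-\theta}$, where $\theta=3s/(d-1)$, so the multiplier winds up to size $n^{1-\theta}$. A single network can respond to a fraction $1/n$ of these modes, and is therefore pushed a distance $n^{1/2-\theta}$ away from the boundary data.

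In this paper we prove that these exponents are exact for the Helmholtz equation on a cube, under a mild cap on the weights. Section 2 gives the setting and an approximation lemma. Section 3 contains the upper bound, the matching lower bound, and a divergence theorem for unrestricted weights. Section 4 gives examples. The counterexamples use rough data or high dimension, so they limit extensions of the planar theorem in [1] without contradicting it.

### 1.1. Related works

**Multiplier methods for neural solvers.** The closest convergence result after [1] is that of Makridakis, Pim and Pryer [3]; see also [4]. It treats the Uzawa iteration for PINNs with each subproblem solved exactly over $H^2(\Omega)$. Inexact neural Uzawa schemes converge under relative error assumptions on the inner solves [5]. We instead keep the finite network class in every subproblem and determine the accumulated effect of its approximation error. The failure we find is not due to finite sampling, as in [6], or to a lack of stability. Our loss is continuous and controls the error, as in [7].

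**Infeasible and nonconvex constraints.** For convex infeasible problems, augmented Lagrangian iterates converge under mild assumptions to solutions of a closest feasible problem [8]. Elenter, Chamon and Ribeiro [9] bound the infeasibility of dual ascent iterates in nonconvex constrained learning. Here the class is nonconvex and the constraint is infinite-dimensional, and the primal iterates can diverge. The link between an accumulated residual and the error of an average is familiar from herding [10].

**Tools.** The upper bound adapts Maurey's sampling argument [11]. The network construction uses finite differences of tanh [12], periodic translation networks [13], and the Paterson–Stockmeyer splitting [14]. The unrestricted case uses the capacity bounds of [15, 16].

## 2. Preliminaries and Methods

### 2.1. Preliminaries

Let $d\ge2$, $m=d-1$, $\Omega=(0,\pi)^d$ and $0\le\kappa<1$. We consider
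$$Nu:=\Delta u+\kappa^2u=f\ \text{ in }\Omega,\qquad Tu=g\ \text{ on }\partial\Omega,$$
where $T$ is the trace, $f\in L^2(\Omega)$ and $g\in L^2(\partial\Omega)$. After rescaling, the benchmark of [1] has $d=2$, $\kappa=2/\pi$, $g=0$, and a sine polynomial $f$. Unmarked norms and inner products are those of $L^2(\Omega)$ or $L^2(\partial\Omega)$.

For a face $F$, let $x'\in(0,\pi)^m$ be the coordinates along $F$, and let $y$ be the distance to $F$. For $k\in\{1,2,\dots\}^m$ put $|k|=\max_i k_i$. The functions
$$\phi_{F,k}=(2/\pi)^{m/2}\prod_i\sin(k_ix_i')\ \text{ on }F,\qquad \phi_{F,k}=0\ \text{ on the other faces},$$
form an orthonormal basis of $L^2(\partial\Omega)$. Let $\Pi_K$ be the projection onto those with $|k|\le K$. For $s>0$ define
$$\mathcal G^s=\Big\{g:\ \sup_{K\ge1}K^s\|g-\Pi_Kg\|<\infty\Big\}.$$
This class contains every $g$ whose odd periodic extension from each face lies in $H^s$. For $s'<s<1/2$ we have $H^s(\partial\Omega)\subset\mathcal G^s\subset H^{s'}(\partial\Omega)$.

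Define a lifting $E$ by
$$E\phi_{F,k}=\phi_{F,k}(x')\rho_k(y),\qquad \rho_k(y)=\frac{\sinh(\mu_k(\pi-y))}{\sinh(\mu_k\pi)},\qquad \mu_k=\Big(\sum_ik_i^2-\kappa^2\Big)^{1/2}.$$
On finite sums, $NE=0$ and $TE$ is the identity. Since $0\le\rho_k\le1$, the map $E$ extends boundedly from $L^2(\partial\Omega)$ to $L^2(\Omega)$. The solution is $u^*=N^{-1}f+Eg$, where $N^{-1}f\in H^2\cap H^1_0$ is given by the sine series of $f$.

### 2.2. The AL-PINN iteration

Fix $a\ge1$. Let $A_n$ consist of the fully connected tanh networks with affine output, width at most $w_n=\lceil n^a\rceil$, and parameters of absolute value at most $B_n$. The depth is fixed and at least $c_0d$, where $c_0$ is the absolute constant in Lemma 2.2. The caps $B_n\in[1,\infty]$ are nondecreasing and grow faster than every power of $n$. The choice in [1] is $a=1$, $B_n=\infty$, and depth $O(d)$.

For $\beta,\eta>0$, set
$$\ell(u)=\|Nu-f\|^2+\beta\|Tu-g\|^2,\qquad L_n(u)=\ell(u)+\langle\lambda_n,Tu-g\rangle .$$
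A **run** is any sequence $u_n\in A_n$ such that, starting from $\lambda_1=0$,
$$L_n(u_n)\le\inf_{A_n}L_n+\delta_n,\qquad \lambda_{n+1}=\lambda_n+\eta e_n,\qquad e_n:=Tu_n-g, \tag{1}$$
where $0\le\delta_n\to0$. Runs exist for all positive tolerances, because $L_n$ is bounded below.

Let $f_n$ be the partial sine sum of $f$ with all frequencies at most $n^{1/(2d)}$. We write
$$D_n=\sum_{j\le n}\big(\delta_j+\|f-f_j\|^2\big),\qquad p=2a+1,\qquad \theta=\frac{ps}{m}.$$
Always $D_n=o(n)$. If $f$ is a sine polynomial and $\sum\delta_n<\infty$, then $D_n$ is bounded.

Constants $C,c>0$ and terms $o(1)$ may depend on the data, the fixed parameters and the run. The constants never depend on $n$.

### 2.3. General estimates

The first lemma compares interior and boundary errors. Proofs not given in the text are in the Appendix.

**Lemma 2.1.** *For $u\in C^2(\bar\Omega)$, $K\ge1$ and $0<\tau\le1/K$,*
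$$\|u-u^*\|^2\le C\ell(u), \tag{2}$$
$$\|\Pi_K(Tu-g)\|^2\le C\tau^{-1}\|u-u^*\|^2+C(K\tau)^3\ell(u). \tag{3}$$

The second lemma says that a network of width $w$ can carry almost $w^2$ neighboring modes, even at high frequency. Put
$$q_n=\big\lfloor (w_n/\log^3w_n)^{1/m}\big\rfloor,\qquad b_n=q_n^2,\qquad\text{so that}\quad b_n^m=n^{2a-o(1)}.$$
For $\nu\in\{0,1,\dots\}^m$, the **block** $V_\nu$ is the span of the $\phi_{F,k}$ with $F$ arbitrary and $k\in b_n\nu+\{1,\dots,b_n\}^m$. It is **admissible** if $b_n|\nu|\le w_n^8$.

**Lemma 2.2.** *There is an absolute constant $c_0$ for which the following holds for all large $n$. Let $V_\nu$ be admissible, and let $h\in V_0+V_\nu$ satisfy $\|h\|\le w_n^3$. Let $\psi$ be a sine polynomial on $\Omega$ with frequencies at most $w_n^{1/(2d)}$ and $\|\psi\|\le w_n$. Then some $v\in A_n$ satisfies*
$$\|v-\psi-Eh\|_{C^2(\bar\Omega)}\le n^{-10}.$$

**Remark 2.3.** Taking $\psi=N^{-1}f_n$ and $h=\Pi_{b_n}g$ gives $\inf_{A_n}\ell\to0$. By (2), the penalty method, which is (1) with $\eta=0$, converges in $L^2(\Omega)$ for all square-integrable $f$ and $g$. Every divergence below is thus caused by the multiplier.

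## 3. Convergence Analysis

The main estimate compares $u_n$ with a random network whose *mean* trace is far more accurate than the trace of a single network. Let $\Lambda_n$ be the largest norm of the projection of $\lambda_n$ onto an admissible block, and put
$$r_n=\delta_n+\|f-f_n\|^2+n^{-10}(1+\|\lambda_n\|).$$

**Lemma 3.1.** *Let $g\in\mathcal G^s$ with $s<m/2$. For every run, all large $n$, all $K\in[b_n,w_n^{4/m}]$ and all $t\in[0,n]$,*
$$\ell(u_n)+\langle\lambda_n,Tu_n-\Pi_Kg\rangle+t\Lambda_n\le C\big(K^{m-2s}b_n^{-m}+t^2+r_n\big).$$

With $t=0$, this gives a convergence theorem that assumes nothing about derivatives of the iterates.

**Theorem 3.2 (upper bound).** *Let $\eta<2\beta$ and $g\in\mathcal G^s$. Every run satisfies*
$$\|\lambda_{n+1}\|^2+\sum_{j\le n}\ell(u_j)\le C(1+D_n)+n^{2-2\theta+o(1)}.$$
*In particular:*

1. *If $\theta>1/2$, the averages of $\ell(u_j)$ and of $\|u_j-u^*\|^2$ over $j\le n$ tend to zero.*
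2. *If $\theta>1$ and $D_n$ is bounded, then $\lambda_n$ is bounded and $u_n\to u^*$ in $L^2(\Omega)$.*

Our main result is that, for capped weights, a single boundary function makes every run attain this bound.

**Theorem 3.3 (matching lower bound).** *Let $0<\theta<1$ and $\log B_n=n^{o(1)}$. Let*
$$g=\sum_{F,k}\xi_{F,k}\,|k|^{-s-m/2}\phi_{F,k}\in\mathcal G^s, \tag{4}$$
*where the $\xi_{F,k}$ are independent uniform signs. Almost surely the following holds for all $f$, all $0<\eta<2\beta$, and every run with $D_n=O(n^\gamma)$ for some $\gamma<2-2\theta$:*
$$\|\lambda_n\|=n^{1-\theta+o(1)}, \tag{5}$$
$$\frac1n\sum_{j\le n}\ell(u_j)=n^{1-2\theta+o(1)},\qquad \frac1n\sum_{j\le n}\|Tu_j-g\|^2=n^{1-2\theta+o(1)}, \tag{6}$$
$$\frac1n\sum_{j\le n}\|u_j-u^*\|^2\ge n^{1-2\theta-p/m-o(1)}. \tag{7}$$
*If $\theta<1/2$, the condition on $D_n$ holds for every run.*

*Proof.* The upper bounds follow from Theorem 3.2. For the lower bounds we use Hoeffding's inequality
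$$\mathbb P\Big(\big|\textstyle\sum_i\xi_ic_i\big|^2>t\sum_ic_i^2\Big)\le2e^{-t/2}. \tag{8}$$

A network in $A_n$ has $O(w_n^2)$ parameters. In the uniform norm it is a Lipschitz function of them, with constant $(w_nB_n)^{O(1)}$. Hence $TA_n$ has a deterministic $n^{-10}$-net $\mathcal Y_n$ in $L^2(\partial\Omega)$ with
$$\log|\mathcal Y_n|\le n^{2a+o(1)}.$$
The classes are nested, so this net covers $Tu_j$ for all $j\le n$. Below, $\varepsilon$ and $\zeta$ are small positive rationals. We therefore discard only countably many null sets, and none of them depends on the run.

*Step 1: the multiplier is large on some block.* We have $\lambda_n=\eta(n-1)(\bar y-g)$, where $\bar y$ is the mean of $Tu_1,\dots,Tu_{n-1}$. This mean lies within $n^{-10}$ of one of at most $|\mathcal Y_n|^{n}\le\exp(n^{p+o(1)})$ deterministic points.

Let $K^m=n^{p+\varepsilon}$ and $P=\Pi_{2K}-\Pi_K$. The number $\rho=\|Pg\|$ is deterministic, and $\rho\ge cK^{-s}$. For a fixed $y$, the inequality $\|P(g-y)\|\le\rho/2$ implies $Py\neq0$ and
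$$\langle g,Py\rangle\ge\tfrac12\big(\tfrac34\rho^2+\|Py\|^2\big)\ge\tfrac{\sqrt3}{2}\rho\|Py\|.$$
The coefficients of $Pg$ are at most $K^{-s-m/2}$ in absolute value. By (8), this event has probability at most $2\exp(-cn^{p+\varepsilon})$. A union bound and the Borel–Cantelli lemma give, for large $n$,
$$\|P\lambda_n\|\ge cnK^{-s}\ge cn^{1-\theta-\varepsilon}.$$
The range of $P$ lies in a sum of $n^{1+\varepsilon+o(1)}$ admissible blocks. Since $\varepsilon$ is arbitrary, we obtain (5) and
$$\Lambda_n\ge n^{1/2-\theta-o(1)}. \tag{9}$$

*Step 2: the iterates correlate with the tail of $g$.* Now set
$$n_0=\lceil n^{1-\varepsilon}\rceil,\qquad K^m=n_0^p,\qquad h=g-\Pi_Kg,\qquad x_j=Tu_j-\Pi_Kg=e_j+h.$$
Then $\|h\|\le Cn_0^{-\theta}$. The vectors $Z_j=\lambda_j/\eta+(j-1)h$ satisfy $Z_{j+1}=Z_j+x_j$, so
$$\|Z_{j+1}\|^2-\|Z_j\|^2=\tfrac2\eta\langle\lambda_j,x_j\rangle+\|x_j\|^2+2(j-1)\langle h,x_j\rangle. \tag{10}$$
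Since $2\beta/\eta>1$, Young's inequality gives $\|x_j\|^2\le\frac2\eta\ell(u_j)+C\|h\|^2$.

If $p\varepsilon<1$ and $n$ is large, then $b_j\le K\le w_j^{4/m}$ for all $j\in[n_0,n]$. Apply Lemma 3.1 at step $j$ with $t_j=j^{1/2-\theta-(1-\theta)\varepsilon/2}$. By (9), $\Lambda_j/t_j\to\infty$, so
$$\ell(u_j)+\langle\lambda_j,x_j\rangle\le-t_j^2+C\big(K^{m-2s}b_j^{-m}+r_j\big).$$
Summing (10) over $n_0\le j\le n$ yields
$$c\sum_jt_j^2\le\|Z_{n_0}\|^2+n\|h\|^2+\sum_j\big(K^{m-2s}b_j^{-m}+r_j\big)+n\sum_j|\langle h,x_j\rangle|.$$
The left side is at least $cn^{(1-\theta)(2-\varepsilon)}$. On the right,
$$\sum_jK^{m-2s}b_j^{-m}\le n_0^{p-2\theta}\,n_0^{1-2a+o(1)}=n_0^{2-2\theta+o(1)}.$$
Together with Theorem 3.2 and $n\le n_0^2$, this bounds the first three terms by
$$C(1+D_n)+n^{(1-\theta)(2-2\varepsilon)+o(1)}.$$
For small $\varepsilon$ they are negligible compared with the left side. The Cauchy–Schwarz inequality then gives
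$$\sum_{j=n_0}^n|\langle h,x_j\rangle|^2\ge cn^{1-4\theta-2\varepsilon}. \tag{11}$$

*Step 3: this correlation forces large errors.* Let $K_1^m=n^{p+\zeta}$, and condition on $\Pi_Kg$. For $y\in\mathcal Y_n$ and $x=y-\Pi_Kg$, the quantity $\langle h,x\rangle$ is a sum of independent signs with variance at most
$$K^{-2s-m}\|\Pi_{K_1}x\|^2+K_1^{-2s-m}\|x\|^2.$$
Here $K^{-2s-m}\le n^{-p-2\theta+(p+2)\varepsilon}$ and $K_1^{-2s-m}\le n^{-p-2\theta-\zeta}$. Apply (8) with $t=n^{2a+\varepsilon}$, take a union bound over $\mathcal Y_n$, and use Borel–Cantelli. Almost surely, for large $n$ and all $j\le n$,
$$|\langle h,x_j\rangle|^2\le Cn^{-1-2\theta+(p+3)\varepsilon}\big(\|\Pi_{K_1}x_j\|^2+n^{-\zeta}\|x_j\|^2\big)+Cn^{-20}.$$
With (11), this gives
$$\sum_{j=n_0}^n\big(\|\Pi_{K_1}x_j\|^2+n^{-\zeta}\|x_j\|^2\big)\ge cn^{2-2\theta-(p+5)\varepsilon}.$$
We have $n\|h\|^2\le Cn^{1-2\theta+2\varepsilon}$, and Theorem 3.2 gives $\sum_j\|x_j\|^2\le n^{2-2\theta+o(1)}$. If $\varepsilon$ is small relative to $\zeta$, we may therefore drop the terms with $n^{-\zeta}$ and replace $x_j$ by $e_j$. Letting $\varepsilon\to0$,
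$$\sum_{j\le n}\|\Pi_{K_1}e_j\|^2\ge n^{2-2\theta-o(1)}. \tag{12}$$
This proves (6).

*Step 4: the error reaches the interior.* Apply (3) to each $u_j$ with frequency $K_1$ and $\tau=n^{-\zeta}/K_1$, and sum over $j\le n$. The loss terms contribute at most $n^{2-2\theta-3\zeta+o(1)}$, which is negligible compared with (12). Thus
$$\sum_{j\le n}\|u_j-u^*\|^2\ge\tau\, n^{2-2\theta-o(1)}.$$
Letting $\zeta\to0$ gives (7). ∎

The cap entered this proof only through the size of $\mathcal Y_n$. A different argument gives divergence for unrestricted weights, and for all $\beta$ and $\eta$, in a smaller range of $s$.

**Theorem 3.4 (unrestricted weights).** *Let $B_n=\infty$, and suppose that $\sigma:=(6a+1)s/m<1/2$. There is $g\in\mathcal G^s$ such that, for all $f\in L^2(\Omega)$ and all $\beta,\eta>0$, every run satisfies*
$$\limsup_{n\to\infty}\frac{\ell(u_n)\log^2n}{n^{1-2\sigma}}>0\qquad\text{and}\qquad\sup_n\|\lambda_n\|=\infty .$$

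## 4. Examples

**The thresholds.** Take $a=1$, $\eta<2\beta$ and $B_n=n^{\log n}$, and assume that $D_n$ is bounded. Theorems 3.2 and 3.3 give the following worst-case behavior over $\mathcal G^s$.

| Regularity | Multiplier norm | Averaged loss |
|---|---|---|
| $s>m/3$ | bounded | $O(1/n)$ |
| $m/6<s<m/3$ | $n^{1-3s/m+o(1)}$ | $n^{1-6s/m+o(1)}\to0$ |
| $0<s<m/6$ | $n^{1-3s/m+o(1)}$ | $n^{1-6s/m+o(1)}\to\infty$ |

For the planar operator and forcing of [1], the thresholds are the ordinary Sobolev spaces $H^{1/3}(\partial\Omega)$ and $H^{1/6}(\partial\Omega)$. For width $n^a$, the convergence threshold is $s=m/(4a+2)$. Hence no polynomial width schedule with such a cap works for all data of positive regularity.

**Regular solutions.** In high dimension, divergence occurs for strong and classical solutions.

**Corollary 4.1.** *Let $a=1$, and let $f$ be a sine polynomial.*

1. *Suppose $\log B_n=n^{o(1)}$. For each integer $l\ge0$ and each $d\ge6l+5$, there is $g$ with $u^*\in C^l(\bar\Omega)$ such that every run with $\eta<2\beta$ is unbounded in $L^2(\Omega)$. For $d\ge14$, the same holds with $u^*\in H^2(\Omega)$.*
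2. *Suppose $B_n=\infty$ and $d\ge23$. There is $g$ with $u^*\in H^2(\Omega)$ such that, for all $\beta,\eta>0$, every run has unbounded multipliers and is unbounded in $H^2(\Omega)$.*

*Proof.* For a fixed face and a fixed derivative of order at most two, the derivatives of the functions $E\phi_{F,k}$ are orthogonal, with squared norms at most $C|k|^3$. Hence $Eg\in H^2(\Omega)$ whenever $g\in\mathcal G^s$ with $s>3/2$. Part 2 follows from Theorem 3.4 with $3/2<s<m/14$.

For part 1, the exponent in (7) is $1-(6s+3)/m$. When it is positive, $\theta<1/2$. The choice $s=8/5$ gives the $H^2$ statement.

For the $C^l$ statement take $s=l+1/10$. At any point, a derivative of $E(\Pi_{2K}-\Pi_K)g$ of order at most $l$ is a sum of independent signs with variance at most $CK^{2l-2s}$. Its Lipschitz constant is $K^{O(1)}$. Apply (8) on a grid of $K^{O(1)}$ points. Almost surely, for large dyadic $K$, its supremum is at most $CK^{l-s}\sqrt{\log K}$. These bounds are summable, so $Eg\in C^l(\bar\Omega)$. ∎

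## 5. Conclusions

For the model studied here, a large penalty guarantees neither bounded multipliers nor convergence. Once $\beta>\eta/2$, the worst-case growth exponents for capped networks depend on the regularity, the dimension and the width schedule, and not on $\beta$.

The results concern the idealized iteration (1). They make no claim about gradient training on a fixed collocation grid. We leave open the endpoint regularities, convergence of the whole sequence when $1/2<\theta\le1$, and divergence without a cap in the range $m/14\le s\le m/6$ for $a=1$.

## Appendix. Proofs of the remaining statements

### Proof of Lemma 2.1

For $\psi\in H^2\cap H_0^1$, Green's formula gives
$$\langle u-u^*,N\psi\rangle=\langle Nu-f,\psi\rangle+\langle Tu-g,\partial_{\mathbf n}\psi\rangle. \tag{13}$$
It holds first when $f$ and $g$ are finite sine sums, and then by continuity. Taking $\psi=N^{-1}(u-u^*)$, for which $\|\psi\|_{H^2}\le C\|u-u^*\|$, proves (2).

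For (3), fix a face $F$ and a unit vector $\varphi$ in the span of the $\phi_{F,k}$ with $|k|\le K$. Let $\chi$ be smooth on $[0,\infty)$ and supported in $[0,1)$, with $\chi(0)=0$ and $\chi'(0)=-1$. Put $\psi=\tau\chi(y/\tau)\varphi(x')$. Then
$$\|\psi\|\le C\tau^{3/2},\qquad\|N\psi\|\le C(\tau^{-1/2}+K^2\tau^{3/2})\le C\tau^{-1/2}.$$
The normal derivative of $\psi$ equals $\varphi$ on $F$ and vanishes on the opposite face. On each other face its norm is at most $C(K\tau)^{3/2}$, by Cauchy–Schwarz in the frequency normal to that face. Insert these bounds in (13), take the supremum over $\varphi$, and sum the squares over $F$. ∎

### Proof of Lemma 2.2

Write $w=w_n$ and $q=q_n$. Call a quantity *tame* if it is at most $w^{O(1)}$ in absolute value.

We describe a computation in $O(d)$ rounds. Each round applies gates to affine combinations, with tame coefficients, of the preceding values. All exact values have tame $C^2(\bar\Omega)$ norms. For any fixed $A$, each gate will be implemented by one tanh layer with tame parameters, with $C^2$ error at most $w^{-A}$ on exact inputs.

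Such a layer has tame derivatives up to order three. We can therefore choose the exponents $A$ from the last round to the first so that the total error is at most $w^{-10}/2$. Tame parameters are below $B_n$ for large $n$.

*Polynomial gates.* Choose $t_0$ at which no derivative of tanh vanishes. For fixed $j$,
$$\varepsilon^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\tanh(t_0+l\varepsilon z)=\tanh^{(j)}(t_0)\,z^j+O\big(\varepsilon(1+|z|)^{j+1}\big),$$
and two derivatives obey the same error bound. Thus a polynomial of bounded degree costs $O(1)$ neurons. This includes copying a value and, by polarization, multiplying two real or complex values.

*Exponential gates.* For $y\ge0$ and tame $\mu>0$, one neuron approximates $e^{-\mu y}$, because
$$\frac1{2\varepsilon}\Big(1-\tanh\frac{\mu y-\log\varepsilon}{2}\Big)=\frac{e^{-\mu y}}{1+\varepsilon e^{-\mu y}}.$$

*Power gates.* Let $Q$ be the least odd integer with $Q\ge\max(q,\sqrt w)$. We compute all $e^{\mathrm il\omega}$ with odd $l\in[1,Q]$ from $(\cos\omega,\sin\omega)$.

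Define $\tau_j>0$ by $Q\sinh\tau_j=\pi(j+\frac12)$ for $j\ge0$. The identities
$$\tanh z=\sum_{j\ge0}\frac{2z}{z^2+\pi^2(j+\frac12)^2},\qquad \frac{\sin\omega}{\sin^2\omega+\sinh^2\tau}=\frac2{\cosh\tau}\sum_{l>0\text{ odd}}e^{-l\tau}\sin l\omega$$
give
$$\tanh(Q\sin\omega)=\sum_{l>0\text{ odd}}\gamma_l\sin l\omega,\qquad\gamma_l=\frac4Q\sum_{j\ge0}\frac{e^{-l\tau_j}}{\cosh\tau_j}.$$
Since $1/Q\le\tau_0\le\pi/(2Q)$, we have $\gamma_l\ge c/Q$ for $l\le Q$, and $\gamma_{l'}\le\gamma_le^{-(l'-l)/Q}$ for $l'\ge l$.

Let $J>2Q$ and $\omega_j=2\pi j/J$. Each $\sin(\omega-\omega_j)$ is linear in the inputs, and
$$\frac{2\mathrm i}{J\gamma_l}\sum_{j=1}^Je^{\mathrm il\omega_j}\tanh\big(Q\sin(\omega-\omega_j)\big)=\sum_{\substack{l'\in\mathbb Z\text{ odd}\\ l'\equiv l\ (\mathrm{mod}\ J)}}\operatorname{sgn}(l')\frac{\gamma_{|l'|}}{\gamma_l}e^{\mathrm il'\omega}.$$
The right side differs from $e^{\mathrm il\omega}$ in $C^2$ by at most $C\sum_{l'\ge J-Q}(l')^2e^{-l'/Q}$. Hence $J=O(Q\log w)$ neurons, shared by all $l$, suffice. One multiplication round supplies the even powers.

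*Trigonometric factors.* A Taylor polynomial of bounded degree gives $e^{\mathrm ix_j/Q}$ to accuracy $w^{-A}$, and a power gate then gives $e^{\mathrm ix_j}$. Two more applications give $e^{\mathrm ilx_j}$ and $e^{\mathrm iqlx_j}$ for all $0\le l\le Q$.

An integer $k\le w^8+1$ has at most 17 digits in base $Q$. So any one function $e^{\mathrm ikx_j}$ is obtained in a bounded number of rounds. The polynomial $\psi$ has at most $\sqrt w$ terms, and takes $O(d)$ further rounds of products.

*Normal profiles.* We have
$$\rho_k(y)=\frac{e^{-\mu_ky}-e^{-\mu_k(2\pi-y)}}{1-e^{-2\pi\mu_k}},\qquad \sqrt{1-\kappa^2}\le\mu_k\le Cw^8.$$
Cover this range by $O(\log w)$ intervals $[\mu_0,2\mu_0]$. On each interval, for $y\ge0$ and $j\le2$, Cauchy's estimate on discs of radius $\mu_0$ gives
$$|\partial_\mu^R(\mu^je^{-\mu y})|\le R!\,(3\mu_0)^j\mu_0^{-R}.$$
Interpolation in $\mu$ at $R$ Chebyshev nodes therefore approximates $\partial_y^je^{-\mu y}$ within $2(3\mu_0)^j4^{-R}$, with coefficients $O(\log R)$.

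Take $R=O(\log w)$ large enough. We may then replace every $\rho_k$ by a combination of the same $O(\log^2w)$ exponentials, changing $Eh$ by at most $w^{-10}/2$ in $C^2$.

*Assembly.* Expand the sines into complex exponentials, and put $I=\{0,\dots,q-1\}^m$. The frequency set of a block is $k_0+I+qI$, with $|k_0|\le w^8+1$. Up to sign changes in the coordinates of $x'$, the modified $Eh$ is a sum of $O(\log^2w)$ expressions
$$\chi(y)\,e^{\mathrm ik_0\cdot x'}\sum_{l'\in I}e^{\mathrm iql'\cdot x'}\Big(\sum_{l\in I}c_{l,l'}e^{\mathrm il\cdot x'}\Big).$$
Here $\chi$ is one of the exponentials, and the coefficients are tame.

The factors $e^{\mathrm il\cdot x'}$ and $e^{\mathrm iql'\cdot x'}$ take $O(d)$ rounds of $O(q^m)$ products. The inner sums are linear and need no neurons. Each expression then takes $O(q^m)$ products. The total width is
$$O(q^m\log^2w+Q\log w)=O(w/\log w),$$
which is at most $w$ for large $n$. Additional layers copy the result. ∎

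### Proof of Lemma 3.1

Write $b=b_n$. Choose $z_0$ in an admissible block with $\|z_0\|\le t$ and $\langle\lambda_n,z_0\rangle=-t\Lambda_n$. Let $z_1,z_2,\dots$ be the block components of $(\Pi_K-\Pi_b)g$. These lie in admissible blocks.

The shell $2^lb<|k|\le2^{l+1}b$ consists of at most $2^{(l+1)m}$ blocks. By Cauchy–Schwarz and $s<m/2$,
$$S:=\sum_{i\ge0}\|z_i\|\le t+C\sum_{l\ge0:\,2^lb<K}2^{lm/2}(2^lb)^{-s}\le t+CK^{m/2-s}b^{-m/2}.$$
For each $z_i\ne0$, give the vector
$$h_i=\Pi_bg+S\,z_i/\|z_i\|$$
the weight $\|z_i\|/S$. If $S=0$, use the single vector $\Pi_bg$. In both cases the weighted mean is $\Pi_Kg+z_0$.

Since $\|h_i\|\le Cw_n^2$, Lemma 2.2 provides $v_i\in A_n$ within $n^{-10}$ of $N^{-1}f_n+Eh_i$ in $C^2$. Comparing $u_n$ with $v_i$ in (1) gives
$$\ell(u_n)+\langle\lambda_n,Tu_n-h_i\rangle\le\ell(v_i)+\delta_n+Cn^{-10}\|\lambda_n\|\le C(b^{-2s}+S^2+r_n).$$
Take the weighted mean and use $b^{-2s}\le K^{m-2s}b^{-m}$. ∎

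### Proof of Theorem 3.2

If $\theta\le1$, then $s\le m/3$. If $\theta>1$, we may decrease $s$ so that $s<m/2$ and still $\theta>1$, since the power of $n$ in the claim is then absorbed by the constant.

Apply Lemma 3.1 with $t=0$ and $K^m=n^p$. Since $\|g-\Pi_Kg\|\le Cn^{-\theta}$,
$$\ell(u_n)+\langle\lambda_n,e_n\rangle\le n^{1-2\theta+o(1)}+Cn^{-\theta}\|\lambda_n\|+Cr_n.$$
The update rule and $\beta\|e_n\|^2\le\ell(u_n)$ give
$$\|\lambda_{n+1}\|^2-\|\lambda_n\|^2+\eta(2-\eta/\beta)\,\ell(u_n)\le2\eta\big(\ell(u_n)+\langle\lambda_n,e_n\rangle\big).$$
Sum these inequalities, absorbing finitely many initial steps into the constant. With $M_n=\max_{j\le n+1}\|\lambda_j\|$, we obtain
$$M_n^2+\sum_{j\le n}\ell(u_j)\le C(1+D_n)+n^{2-2\theta+o(1)}+CM_n\big(1+n^{1-\theta+o(1)}\big).$$
Young's inequality absorbs the last term. The two consequences follow from $D_n=o(n)$ and (2). ∎

### Proof of Theorem 3.4

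We use two published results.

- A fixed sigmoid architecture, or equivalently a tanh architecture, with $W$ unrestricted parameters and $U$ neurons has pseudo-dimension $O(W^2U^2)$ ([15]; see [17, Chapter 14]). For $A_n$ this is $O(w_n^6)$.
- For any probability measure, an $\varepsilon$-separated subset in $L^1$ of a class of $[0,1]$-valued functions of pseudo-dimension $P$ has at most $e(P+1)(2e/\varepsilon)^P$ elements [16].

Put $\|v\|_X^2=\|Nv\|^2+\|Tv\|^2$, and define
$$\mathcal K_n=\overline{\operatorname{conv}}\{Tv:\ v\in A_n,\ \|v\|_X\le1\},\qquad |y|_n=\sup_{z\in\mathcal K_n}\langle y,z\rangle .$$
The classes $A_n$ are nested and closed under scalar multiplication. So the sets $\mathcal K_n$ are nested and symmetric, and $|y|_n\le\|y\|$.

*Step 1: a difficult datum for one $n$.* Let $t=\sqrt n/\log n$. We claim that for large $n$ there is a unit vector $G_n$ in the range of $\Pi_{K_n}$, where $K_n^m\le Cn^{6a+1}$, such that
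$$\operatorname{dist}(G_n,t\mathcal K_n)^2-\operatorname{dist}(G_n,\sqrt2\,t\mathcal K_n)^2\ge c/\log n. \tag{14}$$

Take $M=2^J\in[n^{6a+1},2n^{6a+1})$. Let $\phi_1,\dots,\phi_M$ be the first $M$ basis functions, ordered by $|k|$. Each lies in an admissible block. For a dyadic interval $I\subset\{1,\dots,M\}$, put $G_I=|I|^{-1/2}\sum_{i\in I}\xi_i\phi_i$ with independent uniform signs. Let $\Phi_l(r)$ be the mean of $\mathbb E\operatorname{dist}(G_I,r\mathcal K_n)^2$ over the dyadic intervals of length $2^l$.

By Lemma 2.2, each $\phi_i$ is within $Cn^{-10}$ of $2\mathcal K_n$. Thus $\Phi_0(t)\le1/4$.

Next let $G=G_{\{1,\dots,M\}}$, so that $\|G\|_\infty\le\sqrt M$. Clip each trace $Tv$ with $v\in A_n$ and $\|v\|_X\le1$ to the interval $[-M^2,M^2]$. This changes it by at most $M^{-2}$ in $L^1$, and changes its inner product with $G$ by at most $1/M$.

Clipping increases neither the norm nor the pseudo-dimension. By the two cited results, the clipped class has a $1/M$-net in $L^2$, consisting of vectors of norm at most one, whose cardinality has logarithm at most $Cw_n^6\log M$. By (8),
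$$\mathbb E|G|_n\le\frac2M+C\sqrt{\frac{w_n^6\log M}{M}}\le C\sqrt{\frac{\log n}{n}}.$$
Therefore $\Phi_J(t)\ge1-2t\,\mathbb E|G|_n\ge3/4$ for large $n$.

Now split $I$ into its halves $I'$ and $I''$. Let $z'$ and $z''$ be the metric projections of $G_{I'}$ and $G_{I''}$ onto $t\mathcal K_n$. Projection onto a symmetric closed convex set is an odd map. Hence the two residuals are independent and have mean zero. Since $G_I=(G_{I'}+G_{I''})/\sqrt2$ and $(z'+z'')/\sqrt2\in\sqrt2\,t\mathcal K_n$, it follows that
$$\Phi_l(\sqrt2\,t)\le\Phi_{l-1}(t).$$
Consequently
$$\sum_{l=1}^J\big(\Phi_l(t)-\Phi_l(\sqrt2\,t)\big)\ge\Phi_J(t)-\Phi_0(t)\ge\tfrac12 .$$
Some level, interval and choice of signs give a difference of at least $1/(2J)$. This proves (14).

*Step 2: one datum for infinitely many $n$.* Set
$$g=\sum_i\alpha_iG_{n_i},\qquad\alpha_i=n_i^{-\sigma}.$$
Choose $n_i$ increasing so quickly that:

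- $\alpha_1\le1/2$ and $\alpha_{i+1}\le\frac12\min(\alpha_i,1/n_i)$;
- the partial sum $g_{<i}=\sum_{j<i}\alpha_jG_{n_j}$ lies in the range of $\Pi_{b_{n_i}}$.

Since $\alpha_i\le CK_{n_i}^{-s}$ and the $\alpha_i$ decay geometrically,
$$\|g-\Pi_Kg\|\le\sum_{i:\,K_{n_i}>K}\alpha_i\le CK^{-s}.$$
Thus $g\in\mathcal G^s$. Its construction does not involve $f$, $\beta$ or $\eta$.

*Step 3: every run becomes large.* Fix a run and a large $i$. Write $n=n_i$, $\alpha=\alpha_i$, $G=G_n$, and
$$R=\alpha t=n^{1/2-\sigma}/\log n,$$
which tends to infinity with $i$. Suppose that $\|u_j\|_X\le R/2$ for all $j\le n$.

Comparing $u_n$ with $2u_n$ in (1) gives
$$-\langle\lambda_n,Tu_n\rangle\le\ell(2u_n)+\delta_n\le CR^2.$$
Comparing $u_n$ with $-Rv$, where $v\in A_n$ and $\|v\|_X\le1$, then gives
$$R\langle\lambda_n,Tv\rangle\le\ell(-Rv)-\langle\lambda_n,Tu_n\rangle+\delta_n\le CR^2.$$
Thus $|\lambda_n|_n\le CR$. The mean $\bar y$ of $Tu_1,\dots,Tu_{n-1}$ lies in $\frac R2\mathcal K_n$, and the update rule gives $|g-\bar y|_n\le CR/n$.

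By Lemma 2.2, some $y_0\in2\mathcal K_n$ satisfies $\|y_0-g_{<i}\|\le1/n$. The later terms of $g$ have total norm at most $1/n$. Hence $z=\bar y-y_0$ lies in $R\mathcal K_n$ and satisfies $|\alpha G-z|_n\le CR/n$. For every $z'\in\sqrt2R\mathcal K_n$,
$$\|\alpha G-z'\|^2\ge\|\alpha G-z\|^2-2\langle\alpha G-z,z'-z\rangle\ge\operatorname{dist}(\alpha G,R\mathcal K_n)^2-CR^2/n.$$
Take the infimum over $z'$ and compare with (14) multiplied by $\alpha^2$. This gives
$$\frac{c\alpha^2}{\log n}\le\frac{CR^2}{n}=\frac{C\alpha^2}{\log^2n},$$
which is false for large $i$.

So $\max_{j\le n_i}\|u_j\|_X>R/2$ for all large $i$. Since $\|u\|_X^2\le C(1+\ell(u))$, the claim about the loss follows. Finally, comparing $u_n$ with $0$ in (1) and using Young's inequality gives $\ell(u_n)\le C(1+\|\lambda_n\|^2)$. The multipliers are therefore unbounded. ∎
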